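# Counting and Sampling Minimal Solution Repairs in Monotone Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A local search move that makes a solution infeasible can be repaired by shifting variables further, without ever reversing one of them. On a network of binary linear inequalities, a move from a feasible solution has at most one minimal repair. We ask how many it can have when the constraints involve three or more variables.

We consider $n$ variables with at most $D$ values each, and constraints of arity at most $k\ge3$ that are monotone in each variable, such as linear inequalities. We prove that a move from a feasible solution has at most $(cD^{1-1/(k-1)+\varepsilon})^n$ minimal repairs, for every $\varepsilon>0$ and a constant $c$ depending only on $k$ and $\varepsilon$. The exponent $1-1/(k-1)$ cannot be lowered. The proof is a randomized procedure, polynomial in $D$ and in the size of the network, which returns each minimal repair with probability at least the inverse of this bound.

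From an arbitrary starting point the exponent is $1-1/k$, so a feasible start is worth exactly one variable per constraint. As a consequence, the feasibility of a ternary monotone network can be decided in randomized time $(cD^{1/2+\varepsilon})^n$, up to a polynomial factor.

**Keywords:** Repair algorithm – Local search – Monotone constraints – Minimal solutions – Exponential algorithms

## 1 Introduction

In tightly constrained scheduling or packing problems, a small change to a good solution usually violates some constraints. Blaise, Artigues and Benoist (2020) [4] restore feasibility by propagation, under the rule that a variable which has moved in one direction may never move back. On binary linear inequalities, each of their propagation steps is forced. The reason is that the move starts from a feasible solution: one variable of a violated inequality has caused the violation, and only the other can correct it.

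On ternary inequalities, the correction can be shared between several variables. The authors of [4] share it at random, and the only guarantee they state for their random choices is a non-zero probability of success. This leaves open the size of the set being explored. How many minimal repairs can one move have, and does the feasibility of the starting point still help?

We determine the exponent of the domain size $D$ in this number, for monotone constraints on finite domains. For ternary constraints it is $1/2$ per variable when the start is feasible, and $2/3$ otherwise. The binary argument does not extend directly. The variable that causes a violation is itself being repaired, and causes may form cycles, so its final value cannot be treated as known. We instead merge the correcting variable with the causing one, and guess the remaining variables only as precisely as this merger requires.

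The closest earlier technique is the satisfiability coding lemma of Paturi, Pudlák and Zane (1999) [11]. Their random ordering argument, applied to minimal solutions of monotone constraints, gives the exponent $1-1/k$, and we use it as a subroutine. Minimal models of Boolean formulas were enumerated by Lonc and Truszczyński (2003) [9]. For general constraints of fixed arity, the algorithm of Schöning (1999) [14] and the many-valued successors of [11], developed in [6], [8] and [13], have running times whose base is linear in $D$. For monotone constraints, we obtain the base $O(D^{1-1/(k-1)+\varepsilon})$ for the feasibility problem. This last consequence matters only for non-linear constraints, since integer linear programs can be solved with a base independent of $D$ (Luo, 2026 [10]). The counting and sampling results appear to be new even for linear inequalities.

We also borrow several tools. Dyadic boxes are standard, and were applied to joins by Abo Khamis *et al.* (2016) [2]. The idea of reducing the number of constraints by means of sunflowers comes from Impagliazzo, Paturi and Zane (2001) [7]. Our reduction is different: it leaves a number of constraints independent of $D$, and pays for this by shrinking the domains.

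Section 2 gives the definitions, the main theorem and the matching lower bound. Section 3 describes a procedure for drawing boxes. Section 4 treats networks with few constraints, and Section 5 reduces the general case to that one. Section 6 examines infeasible starts, disjunctions and non-monotone constraints.

## 2 Minimal repairs: definitions and general algorithm

Each variable $X$ has a non-empty domain $\mathcal D_X$ of at most $D$ integers, with $D\ge2$. A *solution* is an assignment satisfying all the constraints. We assume that constraints can be evaluated in polynomial time. Throughout, "polynomial" means polynomial in $D$ and in the size of the network.

**Definition 1 (Monotone constraint).** *A constraint is monotone if each of its variables is labeled positive or negative, in such a way that increasing a positive variable or decreasing a negative one never turns a satisfying assignment into a violating one.*

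Every linear inequality is monotone. So are $\max(X,Y)\ge Z$ and, on non-negative domains, $XY\ge Z$. The labels are part of the input.

A move changes an initial assignment $\mathcal S_0$ into an assignment $\mathcal S$. We write $x_0$ and $x$ for the values of $X$ in these two assignments, and $t_X$ for its value in an assignment $\mathcal T$. The next definition adapts Property 1 and Definition 2 of [4] to a whole network.

**Definition 2 (Minimal repair).** *A repair is a solution $\mathcal T$ such that $t_X\ge x$ whenever $x>x_0$, and $t_X\le x$ whenever $x<x_0$. It is minimal if no other solution lies between $\mathcal S$ and $\mathcal T$ in every coordinate, bounds included.*

*Example 1.* The sharing rule of [4] can be exponentially unlikely to succeed on three variables. Take $R\in\{0,1\}$ and $X,Y\in\{0,\dots,2t\}$, so that $D=2t+1$. The constraints are $X+Y\ge 2iR$ for $i=1,\dots,t$, queued in this order, and $Y+2tR\le 2t$. Start from zero and move $R$ to $1$. The only repair has $Y=0$. At each of the $t$ violations, only one of the four equiprobable sharing methods leaves $Y$ unchanged. The success probability is therefore $2^{-(D-1)}$.

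For $k\ge3$, we write
$$\theta=1-\frac1{k-1},\qquad L=\lceil\log_2D\rceil .$$

**Theorem 1.** *For every $k\ge3$ and $\varepsilon>0$, there exist a constant $c$ and a randomized polynomial-time algorithm with the following property. Given a network of monotone constraints of arity at most $k$ on $n$ variables, and a move from a solution $\mathcal S_0$, the algorithm returns a repair or fails. It returns each minimal repair with probability at least $(cD^{\theta+\varepsilon})^{-n}$. In particular, there are at most $(cD^{\theta+\varepsilon})^n$ minimal repairs.*

The following proposition shows that $\theta$ cannot be lowered, either in the count or in the probability.

**Proposition 1.** *There is a network of linear inequalities of arity $k$ with coefficients $\pm1$, and a move of one variable from a solution, with at least $\big(D^{k-2}/(k-2)!\big)^{\lfloor (n-1)/(k-1)\rfloor}$ minimal repairs.*

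*Proof.* All domains are $\{0,\dots,D-1\}$. Set aside one variable $R$, and form as many disjoint groups of $k-1$ other variables as possible. Require the sum of each group to be at least $R$. Start from zero and move $R$ to $D-1$. A repair is minimal when every group sums to exactly $D-1$ and the unused variables stay at zero. Each group has $\binom{D+k-3}{k-2}\ge D^{k-2}/(k-2)!$ such assignments. □

To prove Theorem 1, we first turn repairs into coordinatewise minimal solutions.

**Definition 3 (Reduced network).** *A network is $k$-reduced if every constraint is monotone, has at most $k$ variables, and has at most $k-1$ positive variables. The volume of a network is $V=\prod_X|\mathcal D_X|$. A solution is minimal if no other solution is coordinatewise below it.*

An *orientation* gives each variable a direction, up or down. For a variable changed by the move, this must be the direction of the move. The *oriented network* is built in three steps:

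1. Reverse the order of the domain, and the labels, of each variable directed down.
2. In the new order, delete from each $\mathcal D_X$ the values below $x$.
3. Delete each constraint that is satisfied by $\mathcal S_0$ and has only positive variables.

**Lemma 1.** *Every solution of an oriented network is a repair, and every minimal repair is a minimal solution of some oriented network. If $\mathcal S_0$ is a solution and the constraints are monotone of arity at most $k$, then every oriented network is $k$-reduced.*

*Proof.* In the new order, every remaining assignment lies above $\mathcal S$, hence above $\mathcal S_0$. It therefore satisfies the deleted constraints, and it respects the directions of the move. Given a minimal repair $\mathcal T$, direct each unmoved variable towards $t_X$. A solution below $\mathcal T$ then lies between $\mathcal S$ and $\mathcal T$, so it equals $\mathcal T$. Finally, if $\mathcal S_0$ is a solution, every remaining constraint has a negative variable. □

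**Algorithm 1** Drawing a repair

> **Require:** a solution $\mathcal S_0$ and a move to $\mathcal S$
> choose an orientation uniformly, and build the oriented network
> shrink the domains and delete the constraints that become redundant (Section 5)
> **while** a variable remains **do**
> &emsp;eliminate one variable (Section 4)
> **end while**
> recover the values of the variables, in reverse order of elimination
> **return** this assignment if it is a solution, and fail otherwise

## 3 Drawing a box

In this section, we consider a network of monotone constraints of arity at most $k$ on a set $\mathcal Y$ of variables, and an integer *step* $\beta\ge1$.

### 3.1 Cells and boxes

The *cells of scale* $j$ of a domain are obtained by cutting it, from its smallest value, into runs of $2^j$ consecutive values. The last run may be shorter. There is a single cell when $j\ge L$. The *parent* of a cell of scale $j$ is the cell of scale $j+\beta$ that contains it.

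Given scales $(j_Y)_{Y\in\mathcal Y}$, a *box* is a product $B=\prod_Y B_Y$, where $B_Y$ is a cell of scale $j_Y$. Let $N_Y$ be the number of cells of $\mathcal D_Y$ at this scale, and let $N=\prod_Y N_Y$. Since $N_Y|B_Y|\le2|\mathcal D_Y|$, we have
$$\frac1N\ \ge\ 2^{-|\mathcal Y|}\prod_{Y\in\mathcal Y}\frac{|B_Y|}{|\mathcal D_Y|}.\tag{1}$$

**Definition 4 (Open and pivotal constraints).** *A constraint is open on $B$ if some point of $B$ violates it. It is pivotal for $Y$ if it is not open on $B$, but becomes open when $B_Y$ is replaced by its parent.*

By monotonicity, one evaluation at a corner of $B$ decides whether a constraint is open.

### 3.2 The drawing procedure

The procedure Draw receives the scales. It orders the variables uniformly at random and chooses their cells in this order. When it reaches $Y$, with probability $1/2$ it chooses one of the $N_Y$ cells uniformly. Otherwise, it proceeds as follows.

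1. Choose a label uniformly. List the constraints in which $Y$ has this label and all other variables already have a cell.
2. For each listed constraint $\mathcal C$, let $E(\mathcal C)$ be the set of values of $Y$ for which $\mathcal C$ is violated at some point of those cells. It is an initial segment of $\mathcal D_Y$ for the positive label, and a final segment for the negative label.
3. Sort the list by non-increasing $|E(\mathcal C)|$. Choose an integer $\rho\ge0$ with probability $2^{-\rho-1}$, and take the constraint $\mathcal C$ in position $\rho+1$. Fail if there is none, or if $E(\mathcal C)$ is empty.
4. Let $e$ be the largest element of $E(\mathcal C)$ for the positive label, and the smallest for the negative label. Choose uniformly a cell of scale $j_Y$ within the cell of scale $j_Y+\beta$ containing $e$.

Given a box $B$ and an order, we call $Y$ *lucky* if it comes last among the variables of some constraint that is pivotal for $Y$. The next lemma is a version for boxes of the argument of [11].

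**Lemma 2.** *Assume that at most $\mu$ constraints are open on $B$, and that every $Y$ with $N_Y>1$ is lucky with probability at least $\alpha$. Then Draw returns $B$ with probability at least*
$$2^{-(\beta+3)|\mathcal Y|-k\mu}\,N^{\alpha-1}.$$

*Proof.* Fix the order, and assume that the variables before $Y$ have received their cells in $B$. The cell $B_Y$ is always chosen with probability at least $1/(2N_Y)$.

Suppose that $Y$ is lucky because of a constraint $\mathcal C^*$, in which it is positive (the negative case is symmetric). The initial segment $E(\mathcal C^*)$ misses $B_Y$ and meets its parent. Let $\rho_Y$ be the number of constraints in the positive list whose segment meets $B_Y$. These constraints are open on $B$, and they occupy the first $\rho_Y$ positions.

The segment in position $\rho_Y+1$ misses $B_Y$ and contains $E(\mathcal C^*)$. Its largest element thus lies in the parent of $B_Y$. Hence $B_Y$ is chosen with probability at least $\frac12\cdot\frac12\cdot2^{-\rho_Y-1}\cdot2^{-\beta}$.

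Each open constraint is counted by at most $k$ variables, so $\sum\rho_Y\le k\mu$. Given the order, $B$ is therefore returned with probability at least
$$2^{-(\beta+3)|\mathcal Y|-k\mu}\prod_{Y\text{ not lucky}}N_Y^{-1}.$$
The logarithm of the last product has expectation at least $(\alpha-1)\log N$. Jensen's inequality concludes the proof. □

## 4 Repair of networks with few constraints

### 4.1 Elimination of a variable

We consider a $k$-reduced network with $p\ge1$ variables and at most $m$ constraints. Let $X$ be a variable occurring in the fewest constraints, and let $d\le km/p$ be their number.

**Elimination mechanism.** We choose uniformly among $d+1$ options. One option fixes $X$ to its smallest value. Each other option selects a constraint $\mathcal C$ containing $X$. It fails if $X$ is negative in $\mathcal C$, and otherwise continues as follows.

Let $W$ be the first negative variable of $\mathcal C$. If there is none, then $\mathcal C$ has at most $k-1$ variables. In this case we add to $\mathcal C$ an auxiliary negative variable $W$ with a single value, and substitute this value at the end of the step.

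Let $\mathcal F$ be the set of constraints containing both $X$ and $W$, and let $\mathcal Y$ be the set of their other variables. Setting $X=a$ and $W=u$ in $\mathcal F$ gives a network $\mathcal F(a,u)$ on $\mathcal Y$, of arity at most $k-2$.

We use the step $\beta=1$. A box $B$ on $\mathcal Y$ is *tight for* $(a,u)$ if no constraint of $\mathcal F(a,u)$ is open on $B$, and every $Y$ with $N_Y>1$ has a pivotal constraint in $\mathcal F(a,u)$. When $\mathcal Y$ is empty, there is one box and $N=1$.

1. Choose each scale $j_Y$ independently and uniformly in $\{0,\dots,L\}$.
2. With probability $1/2$, choose a box $B$ uniformly. Otherwise, choose $(a,u)$ uniformly in $\mathcal D_X\times\mathcal D_W$, and obtain $B$ by applying Draw to $\mathcal F(a,u)$.
3. For every $u\in\mathcal D_W$, let $g(u)$ be the least $a$ such that $\mathcal C$ holds throughout $\{(a,u)\}\times B$, if there is one. Let
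$$U=\{u\in\mathcal D_W:\ g(u)\text{ exists and }B\text{ is tight for }(g(u),u)\}.$$
Fail if $U$ is empty.
4. Restrict the domain of $W$ to $U$, and that of each $Y\in\mathcal Y$ to $B_Y$. Delete the constraints of $\mathcal F$, and replace $X$ by $g(W)$ in the others.

*Remark 1.* The pair drawn in step 2 is discarded once $B$ is known. When $U$ is large, the volume decreases little, but many pairs lead to $B$. The next lemma shows that these two effects compensate each other.

### 4.2 Properties of the elimination

**Lemma 3.** *An elimination that does not fail produces a $k$-reduced network on $p-1$ variables. For every minimal solution $\mathcal T$ of the old network, there is an outcome in which $\mathcal T$ is recovered from a minimal solution of the new network, and whose probability is at least*
$$\frac{1}{2(d+1)}\,\big(32(L+1)\big)^{-kf}\left(\frac{V'}{V}\right)^{\theta}.$$
*Here $V$ and $V'$ are the old and new volumes, and $f$ is the number of constraints deleted in this outcome.*

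*Proof.*

1. *The new network.* Fixing a variable keeps a network $k$-reduced. For the other options, $g$ is non-decreasing on $U$, because $W$ is negative in $\mathcal C$. A constraint outside $\mathcal F$ that contains $X$ does not contain $W$. After the substitution, $W$ therefore takes the place and the label of $X$, and the network is still $k$-reduced.

   Let $\varphi$ be the map that restores $X$, either as its smallest value or as $g(W)$. This map is injective and preserves the coordinatewise order. It sends solutions to solutions, since the constraints of $\mathcal F$ hold by the definition of $U$. Consequently, if $\mathcal T=\varphi(\mathcal T')$ for an assignment $\mathcal T'$ of the new network, then $\mathcal T'$ is a minimal solution of that network.

2. *The outcome.* If $t_X$ is the smallest value of $X$, the first option has probability $1/(d+1)$ and proves the claim. Otherwise, lowering $X$ in $\mathcal T$ to its preceding value violates some constraint $\mathcal C$, in which $X$ must be positive. We take the option that selects $\mathcal C$.

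   Start from the one-point box of $\mathcal T$ on $\mathcal Y$. Replace cells of scale less than $L$ by their parents for as long as this can be done without opening a constraint of $\mathcal F(t_X,t_W)$. The final box $B$ is tight for $(t_X,t_W)$.

   With $W=t_W$, the constraint $\mathcal C$ holds throughout $B$ when $X=t_X$. When $X<t_X$, it fails at the point of $B$ given by $\mathcal T$. Thus $g(t_W)=t_X$ and $t_W\in U$, so $\mathcal T$ is in the image of $\varphi$.

3. *The probability.* The scales of $B$ are chosen with probability $(L+1)^{-|\mathcal Y|}$. Given these scales, the uniform method returns $B$ with probability $P_1=1/N$.

   The box $B$ is tight for each of the $|U|$ pairs $(g(u),u)$ with $u\in U$. For each of them, Lemma 2 applies with $\mu=0$ and $\alpha=1/(k-2)$. The second method therefore returns $B$ with probability
   $$P_2\ \ge\ \frac{|U|}{|\mathcal D_X||\mathcal D_W|}\;2^{-4|\mathcal Y|}\,N^{\frac1{k-2}-1}.$$
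   We have $\frac12(P_1+P_2)\ge\frac12P_1^{1-\theta}P_2^{\theta}$. In this product, the exponent of $N$ is
   $$-(1-\theta)+\theta\Big(\frac1{k-2}-1\Big)=-1+\frac1{k-1}=-\theta .$$
   Using (1), we obtain
   $$\frac{P_1+P_2}{2}\ \ge\ \frac12\,2^{-4|\mathcal Y|}\left(\frac{|U|}{|\mathcal D_X||\mathcal D_W|\,N}\right)^{\theta}\ \ge\ \frac12\,2^{-5|\mathcal Y|}\left(\frac{V'}{V}\right)^{\theta}.$$
   We multiply by the probabilities of the option and of the scales, and use $|\mathcal Y|\le kf$. □

**Proposition 2.** *On a $k$-reduced network with $n$ variables, at most $m$ constraints and volume $V$, repeated elimination returns each minimal solution with probability at least*
$$4^{-n}\,\big(64(L+1)\big)^{-km}\,V^{-\theta}.$$

*Proof.* Apply Lemma 3 for $p=n,\dots,1$ and multiply the bounds. The volume ratios multiply to $1/V$. No constraint is ever created, so the numbers $f$ add up to at most $m$. The factors $d+1$ have product at most
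$$\prod_{p=1}^n\Big(1+\frac{km}{p}\Big)=\binom{km+n}{n}\le2^{km+n}.\qquad\square$$

*Remark 2.* Constraints with the same variables and the same labels can be replaced by their conjunction, which is monotone. After this merging, $m\le3^n$. For fixed $n$, Lemma 1 and Proposition 2 thus bound the number of minimal repairs in Theorem 1 by $O\big(D^{\theta n}(\log D)^{O(1)}\big)$.

## 5 Repair of networks with any number of constraints

A merged network may still have of the order of $n^k$ constraints, which is too many for Proposition 2 when $n$ is large. We now reduce this number to $O(n)$, with a constant independent of $D$. We fix an integer $q\ge2$, and set
$$h=k-1,\qquad \beta=\lceil L/q\rceil,\qquad \lambda=2^k\,h!\,q^h .$$

**Shrinking mechanism.** Merge the constraints as in Remark 2. For each variable $Y$, choose $i_Y$ independently and uniformly in $\{0,\dots,q\}$. Apply Draw to the whole network, with scales $j_Y=\beta i_Y$ and step $\beta$. Restrict the domains to the resulting box, and keep only the constraints that are open on it.

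The analysis uses the sunflower lemma of Erdős and Rado [5]: among more than $h!(q-1)^h$ distinct sets of size $h$, there are $q$ sets whose pairwise intersections are all equal.

**Lemma 4.** *Consider a network of monotone constraints of arity at most $k$, with $n$ variables and volume $V$. Every solution $\mathcal T$ lies in a box $B$ on which at most $\lambda qn$ merged constraints are open, and which is drawn with probability at least*
$$c_1^{-n}\,D^{-2n/q}\,\big(|B|/V\big)^{\theta},\qquad\text{where } c_1=(q+1)\,2^{k\lambda q+6}.$$

*Proof.*

1. *The box.* Each vector $(i_Y)$ determines one box containing $\mathcal T$. Choose a vector, with its box $B$, that minimizes
   $$\Psi=(\text{number of open constraints})-\lambda\sum_Y i_Y .$$
   The zero vector gives $\Psi=0$, so at most $\lambda qn$ constraints are open on $B$.

   If $N_Y>1$, then $i_Y<q$, because $\beta q\ge L$. Increasing $i_Y$ by one does not decrease $\Psi$, so at least $\lambda$ constraints are pivotal for $Y$. At most $2^k$ merged constraints have the same set of variables. The pivotal constraints thus have at least $h!\,q^h$ distinct sets of variables.

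2. *Lucky variables.* We show that such a variable $Y$ is lucky with probability at least $1/h-1/q$. If some pivotal constraint has at most $h$ variables, this probability is at least $1/h$.

   Otherwise, removing $Y$ from the sets of variables leaves at least $h!\,q^h$ distinct sets of size $h$. By the sunflower lemma, $q$ of them consist of a common core of size $s\le h-1$ and pairwise disjoint petals of size $h-s$. Generate the order by giving the variables independent uniform times in $[0,1]$. Then $Y$ is lucky whenever the core and at least one whole petal precede it. This has probability
   $$\int_0^1\tau^{s}\big(1-(1-\tau^{h-s})^q\big)\,d\tau\ \ge\ \int_0^1\tau^{h-1}\big(1-(1-\tau^{h})^q\big)\,d\tau=\frac{q}{h(q+1)}\ \ge\ \frac1h-\frac1q .$$

3. *The probability.* By Lemma 2, the box $B$ is drawn with probability at least
   $$(q+1)^{-n}\,2^{-(\beta+3)n-k\lambda qn}\,N^{-\theta-1/q}.$$
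   We have $2^\beta\le4D^{1/q}$ and $N\le D^n$, and (1) gives $N^{-\theta}\ge2^{-n}(|B|/V)^\theta$. The bound follows. □

**Proposition 3.** *For every $k\ge3$ and $\varepsilon>0$, there are constants $q$ and $c_2$ with the following property. On a $k$-reduced network with $n$ variables and volume $V$, shrinking followed by repeated elimination returns each minimal solution with probability at least $(c_2D^{\varepsilon})^{-n}V^{-\theta}$.*

*Proof.* Let $\mathcal T$ be a minimal solution, and let $B$ be the box given by Lemma 4. The network obtained from $B$ is $k$-reduced, and its solutions are the old solutions lying in $B$. Hence $\mathcal T$ remains minimal. Apply Proposition 2 with $m=\lambda qn$ and volume $|B|$. The factors $|B|^{\theta}$ cancel, and $\mathcal T$ is returned with probability at least
$$\Big(4c_1\,D^{2/q}\,\big(64(L+1)\big)^{k\lambda q}\Big)^{-n}\,V^{-\theta}.$$
Take $q=\max(2,\lceil3/\varepsilon\rceil)$. The exponent $k\lambda q$ depends only on $k$ and $\varepsilon$, so $(L+1)^{k\lambda q}=O(D^{1/q})$. □

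*Proof of Theorem 1.* For a given minimal repair, an orientation provided by Lemma 1 is chosen with probability at least $2^{-n}$. Proposition 3, with $V\le D^n$, gives the result with $c=2c_2$.

Algorithm 1 calls Draw at most $n+1$ times. Every constraint it handles is a conjunction of original constraints whose arguments are constants or tabulated functions of one variable. Its running time is therefore polynomial. □

*Remark 3.* Consider a cost that never decreases when a variable moves away from its value in $\mathcal S$. If a repair exists, then some cheapest repair is minimal. Under the assumptions of Theorem 1, $\lceil(cD^{\theta+\varepsilon})^n\rceil$ runs find one with probability at least $1-1/e$.

## 6 Repair with infeasible starts, disjunctions and non-monotone constraints

### 6.1 Infeasible starts

The mechanism of [4] is also used before a first solution has been found. The next proposition measures what is lost in that case. Its second part could also be derived directly from the argument of [11].

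**Proposition 4.** *Consider monotone constraints of arity at most $k$, and let $\varepsilon>0$. There is a constant $c=c(k,\varepsilon)$ such that each minimal repair can be drawn in polynomial time with probability at least:*

1. *$D^{-v}(cD^{\theta+\varepsilon})^{-n}$, if $k\ge3$ and $\mathcal S_0$ violates at most $v$ constraints;*
2. *$(cD^{1-1/k+\varepsilon})^{-n}$, if $k\ge2$ and $\mathcal S_0$ is arbitrary.*

*The exponent $1-1/k$ cannot be lowered, even for linear inequalities.*

*Proof.* In the first case, at most $v$ constraints of the oriented network have $k$ positive variables. Select one variable in each, and fix the selected variables to uniform random values. The network becomes $k$-reduced. With probability at least $D^{-v}$ these values agree with a given minimal solution, which then remains minimal. We apply Proposition 3.

In the second case, the oriented network is $(k+1)$-reduced, and we apply Proposition 3 with $k+1$.

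For the lower bound, modify the network of Proposition 1 by using groups of $k$ variables, each with sum at least $D-1$. Each group has $\binom{D+k-2}{k-1}$ minimal assignments. □

The first part lets us solve a network from scratch by a sequence of repairs, in the spirit of iterative compression [12].

**Corollary 1.** *For $k\ge3$ and $\varepsilon>0$, the feasibility of a network of monotone constraints of arity at most $k$ can be decided with bounded one-sided error, in polynomial space and in time $(cD^{1-1/(k-1)+\varepsilon})^n$ times a polynomial, where $c=c(k,\varepsilon)$.*

*Proof.* Start from any assignment and add the $m$ constraints one at a time. Let $\mathcal S_0=\mathcal S$ be the solution found for the constraints added so far. Since no variable has moved, every solution of the enlarged network is a repair. If one exists, then so does a minimal repair.

The first part of Proposition 4 applies with $v=1$. Thus $\lceil D(cD^{\theta+\varepsilon})^n\ln(3m)\rceil$ runs find a solution, except with probability at most $1/(3m)$. We report infeasibility if all the runs of some stage fail. □

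### 6.2 Disjunctions

Suppose that each constraint is a disjunction of monotone constraints of arity at most $k$, with $k\ge2$. Let $Q$ be the number of ways to select one member in every disjunction. A minimal repair remains minimal for any selection that it satisfies. By Proposition 4, there are at most $Q\,(cD^{1-1/k+\varepsilon})^n$ minimal repairs.

Here a feasible start does not lower the exponent. On disjoint groups of $k$ variables, impose
$$(R\le0)\ \vee\ (X_1+\dots+X_k\ge D-1).$$
The zero assignment is a solution and $Q\le2^n$. Moving $R$ to $D-1$ gives the same minimal repairs as in the lower bound of Proposition 4.

### 6.3 Non-monotone constraints

Without monotonicity, no exponent below $1$ is possible, even for binary constraints. The construction uses the digit vectors of Behrend [3], and expresses a sum by pairwise conditions as in Abboud, Lewi and Williams [1].

**Proposition 5.** *For fixed $n\ge3$ and growing $D$, there are networks of binary constraints on $n$ variables in which a move from a solution has $\Omega(D^{n-3})$ minimal repairs.*

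*Proof.* Let $r=n-1$, $\ell=2r^2$ and $M=\lfloor(D-1)^{1/\ell}\rfloor$. The variables are $R\in\{0,1\}$ and $X_1,\dots,X_r\in\{0,\dots,M^\ell\}$. When $X_i\neq0$, let $v_i\in\{0,\dots,M-1\}^\ell$ be the vector of base $M$ digits of $X_i-1$.

Classify the tuples $(v_1,\dots,v_r)$ by their sum $z$ and their inner products $\langle v_i,v_j\rangle$. There are $O(M^{\ell+2r^2})=O(M^{2\ell})$ classes, so some class contains $\Omega(D^{r-2})$ tuples. This class also determines the products $\langle v_i,z\rangle$. We impose two kinds of constraints:

- For each $i$, either $R=0$, or $X_i\ne0$ and both $\langle v_i,v_i\rangle$ and $\langle v_i,z\rangle$ take the values of the class.
- For each $i<j$, either $X_i=0$, or $X_j=0$, or $\langle v_i,v_j\rangle$ takes the value of the class.

The zero assignment is a solution. Move $R$ to $1$. Every tuple of the class gives a repair. In any repair, the prescribed products determine $\|\sum_iv_i-z\|^2$, which is therefore $0$. All repairs thus have the same sum $\sum_iX_i$. None of them lies below another, so they are all minimal. □

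## 7 Conclusion

We determined how the number of minimal repairs of a move grows with the size of finite domains. Table 1 gives the infimum of the exponents $\gamma$ for which this number is at most $(cD^\gamma)^n$, for some constant $c$ and all $n$ and $D$. The uniqueness found in [4] for binary inequalities is the first case of a general rule: for monotone constraints, a feasible start has the same effect on the exponent as lowering the arity by one.

Table 1: Exponent of the number of minimal repairs

| **Constraints** | **Feasible start** | **Arbitrary start** |
|---|---|---|
| Binary linear inequalities | $0$ (from [4]) | $1/2$ |
| Ternary, linear or monotone | $1/2$ | $2/3$ |
| Arity $k\ge3$, linear or monotone | $1-1/(k-1)$ | $1-1/k$ |
| Arbitrary binary constraints | $1$ | $1$ |

These are worst-case results with large constants, and we make no claim about practical performance. Algorithm 1 also consults the whole network. Whether the same probability can be reached by a rule that sees only one violated constraint at a time remains open.
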